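\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gal}{Gal}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cT}{\mathcal T}
\newcommand{\RO}{\lambda_{\mathrm{RO}}}
\newcommand{\CL}{\lambda_{\mathrm{CL}}}
\newcommand{\PR}{\lambda_{\mathrm{pr}}}

\title{An Abel--Ruffini Theorem for Regret-Optimal and $\mathcal H_\infty$ Control under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether regret-optimal control under partial observability has an exact formula, as it does with full information, or requires a search over a performance level $\gamma$. For almost every single-input plant of order $n\ge3$, we prove that the optimal regret against the non-causal $\mathcal H_2$ controller has degree $N=n4^{n+1}$ and Galois group $S_N$ over the field generated by the plant and its LQG solution. Consequently, neither the optimal regret nor an optimal controller can be obtained by finitely many arithmetic operations, radicals, eigenvalue problems of size below $N$, and Riccati equations of order below $N/2$. Size $N$ suffices for the optimal regret. With several inputs, the lower bound for the regret holds almost everywhere on a nonempty open set of plants. In the same open-set sense, we prove the lower bound $2^n-1$ for the optimal $\mathcal H_\infty$ level and for the optimal regret against a controller that knows the disturbance. The results concern exact solutions and do not limit numerical approximation.
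\end{abstract}

\section{Introduction}\label{sec:intro}
Regret-optimal control designs a causal controller by minimizing its worst-case excess cost over a non-causal reference. In the full-information setting the optimum is explicit: Sabag, Goel, Lale and Hassibi \cite{SGLH} showed that it is the largest eigenvalue of an $n\times n$ matrix, obtained from one Riccati equation and two Lyapunov equations. The standard solution of $\mathcal H_\infty$ control \cite{DGKF}, by comparison, tests one level $\gamma$ at a time and reaches the optimum only in the limit. The question studied here is whether an explicit optimum survives when the controller sees only noisy measurements.

For partially observable systems, Goel and Hassibi \cite{GH21} reduced regret against the non-causal $\mathcal H_2$ controller to a Nehari problem. Hajar, Sabag and Hassibi \cite{HSH}, whose paper is our starting point, extended the reduction to any reference and gave a state-space controller for the $\mathcal H_2$ reference. Their Nehari problem depends on $\gamma$ through three Riccati equations, so the search over $\gamma$ returns. It is also present when the reference knows the disturbance itself \cite{GH22,LS}. In $\mathcal H_\infty$ control, the search has been eliminated for special classes, such as normalized coprime factor problems \cite{GM} and plants satisfying certain geometric conditions \cite{CSL}. It is commonly stated that there is no closed form in general, e.g., in \cite{ZPT}. We know of no proof, for either criterion, in a model that allows the Riccati equations and eigenvalue problems from which the known formulas are built.

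A large algebraic degree, such as that of generic semidefinite programs \cite{NRS}, would not settle the matter. A generic Riccati equation of order $n$ already has $2^n$ symmetric complex solutions, and yet it reduces to an eigenvalue problem of size $2n$. What decides the question is the Galois group. This approach goes back, in optimization, to Bajaj \cite{Bajaj}. Our model of computation combines the radical and root computation trees of \cite{BDEG}; see also \cite{Khov,Duff}. The obstruction by alternating groups is classical \cite{Khov}. Recent results of this kind concern the rate of Nesterov's method \cite{PS} and Witsenhausen's counterexample \cite{Wit}. The work in the present paper lies in finding the groups, for all orders $n\ge3$.

Our contributions, all for $n\ge3$, are as follows.
\begin{enumerate}
\item For almost every single-input plant, with any number of sensors, we determine the minimal polynomial and the Galois group of the optimal regret of \cite{HSH}. The smallest size of eigenvalue problem that yields an exact solution is $n4^{n+1}$ (Theorem~\ref{th:regret}). With full information, size $2n$ suffices.
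\item For scalar one-step $\mathcal H_\infty$ prediction, and almost every stable signal model of $\mathcal H_2$ norm greater than one, the corresponding size is exactly $2^n-1$ (Theorem~\ref{th:pred}).
\item For all input and output dimensions, we deduce exponential lower bounds for both notions of regret and for $\mathcal H_\infty$ control. They hold almost everywhere on nonempty open sets of plants, and for a dense set of rational plants in these sets (Theorem~\ref{th:all}).
\end{enumerate}
Thus no general method can replace the search over $\gamma$ by finitely many Riccati equations and eigenvalue problems of subexponential size.

Section~\ref{sec:setting} defines the problem. Section~\ref{sec:main1} treats the optimal regret, Section~\ref{sec:main2} treats $\mathcal H_\infty$ control and general dimensions, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

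\section{Problem Definition and Preliminaries}\label{sec:setting}
\subsection{Notation}
The variable $z$ denotes the unit \emph{delay}, so a rational matrix is causal and stable when it has no pole in $|z|\le1$. We write $A^*(z)=A(1/z)^\top$, without conjugating coefficients. For real systems this is the adjoint on the unit circle. The symmetric and alternating groups are $S_N$ and $A_N$. A list of real numbers is \emph{generic} if it is algebraically independent over $\Q$. Lebesgue-almost every list is generic.

\subsection{The control setting}
The plant is
\begin{equation}\label{eq:plant}
x_{i+1}=Fx_i+G_1w_i+G_2u_i,\qquad s_i=Lx_i,\qquad y_i=Hx_i+v_i,
\end{equation}
where $x_i,w_i,u_i,s_i,y_i$ have dimensions $n,r,m,q,p$, and the cost is $\|s\|_2^2+\|u\|_2^2$. The model of \cite{HSH} is the case $r=n$. We call the plant \emph{scalar} if $r=m=q=p=1$.

Let $\theta$ list the entries of $F,G_1,G_2,L,H$. Let $\Theta$ be the open set on which $(F,G_1),(F,G_2)$ are stabilizable and $(F,L),(F,H)$ are detectable. It contains every generic plant. It is connected, because $F$ can be scaled to zero within it. Put
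\[
\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix}
=z\begin{pmatrix}L\\H\end{pmatrix}(I-zF)^{-1}\begin{pmatrix}G_1&G_2\end{pmatrix},
\qquad a(z)=\det(I-zF),
\]
\[
T=I+P_{12}^*P_{12},\qquad U=I+P_{21}P_{21}^*,\qquad V=I+P_{21}^*P_{21}.
\]
A controller $u=Ky$ has the parameter $Q=K(I-P_{22}K)^{-1}$, and the map from $(w,v)$ to $(s,u)$ is
\[
\cT_Q=\begin{pmatrix}P_{11}&0\\0&0\end{pmatrix}
+\begin{pmatrix}P_{12}\\I\end{pmatrix}Q\begin{pmatrix}P_{21}&I\end{pmatrix}.
\]
The non-causal $\mathcal H_2$ controller is $Q_2=-T^{-1}P_{12}^*P_{11}P_{21}^*U^{-1}$.

We also need the stabilizing solutions of the LQG Riccati equations,
\begin{align*}
P_c&=F^\top P_cF+L^\top L-K_c^\top R_cK_c,& R_c&=I+G_2^\top P_cG_2,& K_c&=R_c^{-1}G_2^\top P_cF,\\
P_f&=FP_fF^\top+G_1G_1^\top-K_fR_fK_f^\top,& R_f&=I+HP_fH^\top,& K_f&=FP_fH^\top R_f^{-1}.
\end{align*}
They are real-analytic algebraic functions on $\Theta$. Write $F_c=F-G_2K_c$ and $F_f=F-K_fH$.

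\subsection{Optimal values and explicit solutions}
For a benchmark cost $\Pi(z)\succeq0$, the optimal squared level $\lambda=\gamma^2$ is
\begin{equation}\label{eq:value}
\inf_K\ \max_{|z|=1}\ \lambda_{\max}\big(\cT_Q^*\cT_Q-\Pi\big),
\end{equation}
where $K$ ranges over causal, real-rational, internally stabilizing controllers. We consider three values:
\begin{itemize}
\item $\RO$, the optimal regret of \cite{GH21,HSH}, with $\Pi=\cT_{Q_2}^*\cT_{Q_2}$;
\item $\CL$, the optimal regret against the clairvoyant controller that knows $w$ \cite{GH22}, with $\Pi=\diag\big(P_{11}^*(I+P_{12}P_{12}^*)^{-1}P_{11},\,0\big)$;
\item $\lambda_\infty$, the squared optimal $\mathcal H_\infty$ level, with $\Pi=0$.
\end{itemize}

\begin{definition}\label{def:explicit}
An element $x$ is \emph{$D$-explicit} over a field $\F_0$ of characteristic zero if there is a finite tower $\F_0\subset\F_1\subset\dots\subset\F_t\ni x$ in which every step has degree at most $D$ or is a finite abelian Galois extension. For a quantity attached to a plant, $\F_0=\Q(\theta)$ unless stated otherwise.
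\end{definition}

The $D$-explicit numbers form a field that is closed under radicals of every order. It is therefore closed under solving nonsingular linear, Lyapunov and Sylvester equations of any size. It is also closed under computing eigenvalues, singular values and spectral subspaces of matrices or regular pencils of size at most $D$. In particular, it is closed under taking stabilizing solutions of Riccati equations of order at most $D/2$. The tower may depend on the plant, so branching is allowed and the number of steps need not be bounded.

\begin{problem}[The Explicit Solution Problem]\label{pb}
Find the least $D$ for which the optimal value \eqref{eq:value} is $D$-explicit.
\end{problem}

The LQG controller is $2n$-explicit. So is the full-information optimal regret, by \cite[Theorem 4]{SGLH}.

\section{Main result I: The Galois Group of the Optimal Regret}\label{sec:main1}
In this section $m=1$, while $p,q,r$ are arbitrary. We first construct a polynomial that vanishes at $\RO$, and then give its Galois group.

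\subsection{The regret polynomial}
Let $k=2n$, and let $z_1,\dots,z_k$ be the eigenvalues of $F_c$ followed by those of $F_f$. Set
\[
d_1=\det(I-zF_c),\qquad d_2=\det(I-zF_f),\qquad d=d_1d_2,\qquad \tilde d=z^kd^*=\prod_{j}(z-z_j).
\]
Call the plant \emph{regular} if the $z_j$ are distinct and $a(z_j)\ne0$ for all $j$. Define
\begin{align}
\nu&=dd^*\,T^{-1}P_{12}^*P_{11}V^{-1}P_{11}^*P_{12},\label{eq:nu}\\
X&=-R_c^{-1/2}G_2^\top(zI-F_c^\top)^{-1}L^\top P_{11}G_1^\top(zI-F_f^\top)^{-1}H^\top R_f^{-1/2}.\label{eq:X}
\end{align}
Let the row vector $\rho_j$ be the residue of $X/d$ at $z_j$. For a polynomial $f$, define the $k\times k$ matrices
\[
C_{jl}=\frac1{1-z_jz_l},\qquad W_{jl}=\frac{\rho_j\rho_l^\top}{1-z_jz_l},\qquad \Lambda_f=\diag\big(f(z_j)\big).
\]
A \emph{factor} of a Laurent polynomial $\mu=\mu^*$ of degree at most $k$ is a complex polynomial $f$ of degree at most $k$ with $ff^*=\mu$. If $\mu$ has $2k$ distinct zeros, it has $2^{k+1}$ factors: one chooses a zero from each reciprocal pair, and a sign. For other $\mu$, factors are counted with their limiting multiplicities.

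\begin{lemma}[The regret polynomial]\label{lem:poly}
For a regular single-input plant in $\Theta$, the function $\nu$ is a Laurent polynomial of degree at most $k$. The product
\begin{equation}\label{eq:Psi}
\Psi(\lambda)=\prod_{\pm f:\ ff^*=\lambda dd^*+\nu}\det\big(\lambda^2I-C\Lambda_fW\Lambda_f\big),
\end{equation}
taken over the $2^k$ pairs of opposite factors, is a monic polynomial of degree
\[
N=k2^{k+1}=n4^{n+1},
\]
and $\Psi(\RO)=0$. Its coefficients are rational functions over $\Q$ of $(\theta,P_c,P_f)$, whose denominators do not vanish at regular plants.
\end{lemma}

\subsection{Final solution}
Only the minimum-phase factor in \eqref{eq:Psi} has a control interpretation. Our main theorem says that none of the others can be discarded algebraically.

\begin{theorem}[Abel--Ruffini theorem for the optimal regret]\label{th:regret}
Let $n\ge3$ and $m=1$, and let the plant be generic, stable or not. Then $\Psi$ is the minimal polynomial of $\RO$ over $\Q(\theta,P_c,P_f)$, and its Galois group is $S_N$, where $N=n4^{n+1}$. Consequently:
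\begin{enumerate}
\item $\RO$ is $D$-explicit if and only if $D\ge N$.
\item Every realization of a regret-optimal controller, of any order, has an entry that is not $(N-1)$-explicit.
\end{enumerate}
\end{theorem}

The obstruction comes from $\nu$, which measures the effect of the disturbances that leave no trace in the measurements. If $\nu$ were zero, the minimum-phase factor would be $\sqrt\lambda\,d$. The level would then separate from the factorization, leaving one small eigenvalue problem, as it does with full information.

The proof studies plants with a weak sensor of gain $\epsilon$. All $N$ roots of $\Psi$ are then of order $\epsilon$. We move a branch point of the spectral factorization to the same scale, and let a single small cluster of roots travel around it. This exchanges two roots and fixes all the others. We then show that these transpositions connect all the roots.

\section{Main result II: $\mathcal H_\infty$ Control and General Dimensions}\label{sec:main2}
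\subsection{One-step prediction}
Let $P=zb/a$ be scalar and stable, with $a=1+a_1z+\dots+a_nz^n$ and $b=b_0+\dots+b_{n-1}z^{n-1}$. Define
\begin{equation}\label{eq:pred}
\PR=\inf_{K\text{ stable},\ K(0)=0}\ \max_{|z|=1}\ \big(|P|^2|1-K|^2+|K|^2\big).
\end{equation}
This is the squared optimal $\mathcal H_\infty$ level for predicting $s=Pw$ from the past of $y=s+v$. It is also the squared optimal level for state feedback with a matched disturbance, where $s=P(u+w)$ and $u=-Kw$.

\begin{theorem}[$\mathcal H_\infty$ prediction]\label{th:pred}
Let $n\ge3$, let $a_1,\dots,a_n,b_0,\dots,b_{n-1}$ be generic, and suppose that $P$ is stable with $\|P\|_2>1$. Then $\PR$ has degree $2^n-1$ over $\Q(a,b)$, and its Galois group contains $A_{2^n-1}$. It is $D$-explicit over $\Q(a,b)$ if and only if $D\ge2^n-1$.
\end{theorem}

For $n=1$ the equation in the proof gives $\PR=a_1^2+b_0^2$, and for $n=2$ it is a cubic. Formulas in radicals thus stop at order three.

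\subsection{General dimensions and rational data}
An explicit formula remains explicit under algebraic limits. This transfers the lower bounds to the general measurement-feedback problem.

\begin{theorem}[No general formula of subexponential size]\label{th:all}
Fix $n\ge3$ and any $m,p,q,r\ge1$. Let $(\lambda_\star,N_\star)$ be one of
\[
(\RO,\ n4^{n+1}),\qquad(\CL,\ 2^n-1),\qquad(\lambda_\infty,\ 2^n-1).
\]
There is a nonempty open set $\mathcal O\subset\Theta$ such that $\lambda_\star$ is not $(N_\star-1)$-explicit at any generic plant of $\mathcal O$. The same holds at a dense subset of $\mathcal O$ consisting of plants with rational entries. For $\RO$ with $m=1$, one can take $\mathcal O=\Theta$.
\end{theorem}

\section{Discussion}\label{sec:disc}
Table~\ref{tab} compares the answers to Problem~\ref{pb}. For a generic single-input plant with four states, an exact solution of the measurement-feedback regret problem already needs an eigenvalue problem of size $4096$.

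\begin{table}[h]
\centering
\caption{Least $D$ for an explicit optimal value, under the hypotheses of the cited results}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Problem& order $n$&$n=3$&$n=4$&$n=10$\\\hline\hline
Full-information regret \cite{SGLH}&$\le2n$&$\le6$&$\le8$&$\le20$\\\hline
$\mathcal H_\infty$ prediction (Theorem~\ref{th:pred})&$2^n-1$&$7$&$15$&$1023$\\\hline
Measurement-feedback regret (Theorem~\ref{th:regret})&$n4^{n+1}$&$768$&$4096$&$41\,943\,040$\\\hline
\end{tabular}
\end{table}

The theorems do not restrict approximation by bisection, nor exact formulas for structured classes of plants. For $m\ge2$, and for $\CL$ and $\lambda_\infty$, we obtain lower bounds on open sets and do not determine the Galois groups. The group of $\RO$ for $n\le2$ is also not determined here.

\appendices
\section{Explicit Numbers and Galois Groups}
The Galois group of an algebraic element means that of its minimal polynomial. The following facts are standard, and we include their proofs.

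\begin{lemma}\label{lem:galois}
\begin{enumerate}
\item[(a)] Whether $x$ is $D$-explicit depends only on its Galois group.
\item[(b)] Suppose that $x$ has degree $N\ge5$ and that its group contains $A_N$. This remains so after any tower as in Definition~\ref{def:explicit} with $D<N$. In particular, $x$ is not $(N-1)$-explicit.
\item[(c)] Let $\mathbb E\subset\mathbb R$ be a field. Let $x(t)$ be the germ at $0^+$ of a continuous algebraic function that is $D$-explicit over $\mathbb E(t)$. If $x(t)$ has a finite limit as $t\downarrow0$, the limit is $D$-explicit over $\mathbb E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbb L$ be the splitting field of $x$. Along a tower, put $\mathcal G_i=\Gal(\mathbb L\F_i/\F_i)$. Then $\mathcal G_{i+1}$ is the subgroup of $\mathcal G_i$ fixing $\mathbb L\F_i\cap\F_{i+1}$. It has index at most $D$, or it is normal with abelian quotient.

(a) Both kinds of step are preserved by conjugation and by composita. If $x$ is $D$-explicit, joining the conjugate towers gives a tower containing $\mathbb L$. This yields a chain of subgroups as above that ends in the trivial group. Conversely, the fixed fields of such a chain form a tower containing $x$.

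(b) The group $A_N$ is simple and nonabelian. It has no proper subgroup of index less than $N$, since it cannot embed in $S_{N-1}$. Hence $A_N\subset\mathcal G_i$ implies $A_N\subset\mathcal G_{i+1}$.

(c) Place the tower in the algebraically closed field of Puiseux series in $t$ over $\overline{\mathbb E}$, with $x$ represented by its expansion. The residue fields at $t=0$ form a tower over $\mathbb E$ that contains the limit. A residue extension has degree at most that of the extension. For a Galois step it is Galois, with group a quotient of the decomposition group, so abelian steps remain abelian.
\end{proof}

We use two classical theorems.

\emph{Uniform position} \cite[Ch.~III, \S1]{ACGH}. As a line varies in general position, its intersection points with a reduced irreducible complex plane curve of degree $e$ have monodromy group $S_e$. By Bertini's theorem, applied to a general plane section, the same holds for a reduced irreducible hypersurface. This monodromy group is the Galois group over the function field of the space of lines \cite{Harris}.

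\emph{Hilbert's irreducibility theorem} \cite[Ch.~3]{Serre}. Let $\Xi\in\Q[\theta,\lambda]$ be irreducible and of positive degree in $\lambda$. The rational points $\theta$ at which $\Xi(\theta,\cdot)$ is irreducible, with the same Galois group as $\Xi$ has over the rational function field, are dense in the real topology.

\section{Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:poly}]
\emph{Step 1: Reduction to a Nehari problem.} This step follows \cite{GH21,HSH}. Factor $T=T^{*/2}T^{1/2}$ and $U=U^{1/2}U^{*/2}$ with
\[
T^{1/2}=R_c^{1/2}\big(1+zK_c(I-zF)^{-1}G_2\big),\qquad
U^{1/2}=\big(I+zH(I-zF)^{-1}K_f\big)R_f^{1/2}.
\]
Factor $V=V^{*/2}V^{1/2}$ like $T$, using the control Riccati equation of $(F,G_1,H)$. Denote its closed-loop matrix by $F_V$ and its weight by $R_V$. Put
\[
\Phi_c=\begin{pmatrix}P_{12}\\1\end{pmatrix}T^{-1/2},\qquad
\Phi_f=U^{-1/2}\begin{pmatrix}P_{21}&I\end{pmatrix},\qquad
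\Phi_\perp=\begin{pmatrix}I\\-P_{21}\end{pmatrix}V^{-1/2},
\]
\[
E=T^{1/2}(Q-Q_2)U^{1/2},\qquad A=T^{-*/2}P_{12}^*P_{11}V^{-1/2}.
\]
On the circle, $\Phi_c^*\Phi_c=1$ and $(\Phi_\perp\ \ \Phi_f^*)$ is unitary. Moreover,
\[
\cT_Q=\cT_{Q_2}+\Phi_cE\Phi_f,\qquad \Phi_c^*\cT_{Q_2}\begin{pmatrix}\Phi_\perp&\Phi_f^*\end{pmatrix}=\begin{pmatrix}A&0\end{pmatrix}.
\]
Hence $\cT_Q^*\cT_Q-\cT_{Q_2}^*\cT_{Q_2}$ is unitarily similar to $\left(\begin{smallmatrix}0&A^*E\\E^*A&E^*E\end{smallmatrix}\right)$. In particular $\RO\ge0$. By a Schur complement, $Q$ has regret at most $\lambda>0$ if and only if
\begin{equation}\label{eq:disc}
(\lambda+AA^*)\,EE^*\le\lambda^2\qquad\text{on }|z|=1.
\end{equation}
In state-space form,
\[
A=R_c^{-1/2}G_2^\top(zI-F_c^\top)^{-1}L^\top\,zL(I-zF_V)^{-1}G_1R_V^{-1/2}.
\]
We have $\det(I-zF_V)=d_2$, because both are the normalized minimum-phase factor of $aa^*\det V=aa^*\det U$. So $z^nd_1^*d_2A$ is a polynomial row of degree less than $k$. Therefore $\nu=dd^*AA^*$ is a Laurent polynomial of degree at most $k$.

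Let $Q_1$ be the parameter of the observer-based controller with gains $K_c,K_f$. By the Youla parameterization \cite{ZDG}, the stabilizing controllers are given by $Q=Q_1+T^{-1/2}YU^{-1/2}$ with $Y$ stable. Since $X=T^{1/2}Q_2U^{1/2}$, we get $E=Y-B$, where
\[
B=-\Phi_c^*\cT_{Q_1}\Phi_f^*=X-T^{1/2}Q_1U^{1/2}.
\]
The matrices $\cT_{Q_1}$ and $Q_1$ are stable, and $\Phi_c,\Phi_f$ have state matrices $F_c,F_f$. The first expression shows that the poles of $B$ in the closed disc are among the $z_j$. As $a(z_j)\neq0$, the second shows that $B$ and $X$ have the same principal parts there.

For $\lambda>0$, let $f$ be a real factor of $\lambda dd^*+\nu$ with no zero in the closed disc. Then \eqref{eq:disc} reads $\|(f/d)(Y-B)\|_\infty\le\lambda$. By Nehari's theorem \cite{ZDG}, the minimum of the left side over stable $Y$ is attained and equals the Hankel norm $h(\lambda)$ of $fB/d$. Thus
\[
\RO=\inf\{\lambda>0:h(\lambda)\le\lambda\},
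\]
and $h$ is continuous.

\emph{Step 2: The Hankel norm.} The Hankel matrix is real, and its $(i,i')$ block is $\sum_jf(z_j)\rho_jz_j^{i+i'}$ for $i,i'\ge0$. It equals $\mathcal V\Lambda_f\mathcal R$, where $\mathcal V_{ij}=z_j^i$ and $\mathcal R_{ji'}=z_j^{i'}\rho_j$. We have $\mathcal V^\top\mathcal V=C$ and $\mathcal R\mathcal R^\top=W$. So its nonzero squared singular values are the nonzero eigenvalues of $C\Lambda_fW\Lambda_f$.

\emph{Step 3: The product over factors.} The homogeneous quadratic map $f\mapsto ff^*$ vanishes only at $f=0$. Hence, in any norms on the coefficients,
\begin{equation}\label{eq:bound}
\|f\|\le\mathrm{const}\cdot\|ff^*\|^{1/2}.
\end{equation}
The product of an even polynomial in $f$ over the pairs of factors of $\mu$ is Galois invariant, and so is a rational function of $\mu$. By \eqref{eq:bound} it is locally bounded, so it is a polynomial. Thus $\Psi$ is a polynomial over $\Q$ in $\lambda$, the $z_j$, and the entries of $d,\nu,C,W$. It is symmetric in the $z_j$. Only $R_c^{-1}$ and $R_f^{-1}$, and no square roots, enter $\rho_j\rho_l^\top$. This gives the claim about the coefficients.

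By \eqref{eq:bound}, $C\Lambda_fW\Lambda_f=O(|\lambda|)$ as $\lambda\to\infty$. Each of the $2^k$ determinants is then $\lambda^{2k}(1+o(1))$, so $\Psi$ is monic of degree $N$.

If $\RO>0$, then $h(\RO)=\RO$, and the determinant of the minimum-phase factor vanishes. If $\RO=0$, that determinant tends to zero as $\lambda\downarrow0$ while the others stay bounded. In both cases $\Psi(\RO)=0$.
\end{proof}

The proof of Theorem~\ref{th:regret} uses two more lemmas.

\begin{lemma}[A Cauchy pencil]\label{lem:cauchy}
Let $z_1,\dots,z_k$, $k\ge2$, be any distinct points of the open unit disc, let $C_{jl}=(1-z_jz_l)^{-1}$, and let $y_1,\dots,y_k$ be nonzero numbers. Let $\beta$ range over polynomials of degree less than $n$, where $n\ge3$. Then
\[
\chi(\sigma,\beta)=\det\big(\sigma I-\diag(y_j\beta(z_j))\,C\big)
\]
is irreducible as a polynomial in $\sigma$ and the coefficients of $\beta$. For fixed $z_j$, it determines the $y_j$.
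\end{lemma}
\begin{proof}
By Cauchy's determinant formula all minors of $C$ are nonzero, so the symmetric matrix $\Gamma=C^{-1}$ has no zero entry. Put $\ell_j=y_j\beta(z_j)$. Then $\chi=\det C\cdot\det(\sigma\Gamma-\diag(\ell_j))$. This polynomial is homogeneous. At $\sigma=0$ it is a nonzero multiple of $\prod_j\ell_j$, a product of pairwise nonproportional linear forms.

Suppose that $\chi=\chi_1\chi_2$ with nonconstant factors. Then there are $j\ne l$ such that $\ell_j$ divides $\chi_1(0,\cdot)$ and $\ell_l$ divides $\chi_2(0,\cdot)$. Both factors vanish at the point $\sigma=0$, $\beta=(z-z_j)(z-z_l)$. So the quadratic Taylor term of $\chi$ at this point is a product of two linear forms. But $\ell_j$ and $\ell_l$ are the only $\ell$'s that vanish there, so this term is a nonzero multiple of
\[
(\Gamma_{jj}\sigma-\ell_j)(\Gamma_{ll}\sigma-\ell_l)-\Gamma_{jl}^2\sigma^2 .
\]
This form has rank three, a contradiction.

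At $\sigma=0$, $\beta=z-z_j$, the linear Taylor term of $\chi$ is a nonzero multiple of $\Gamma_{jj}\sigma-y_j\beta(z_j)$. This determines $y_j$.
\end{proof}

For a scalar plant, write $P_{ij}=zb_{ij}/a$ with $\deg b_{ij}<n$. Put $\tilde b_{ij}=z^{n-1}b_{ij}^*$, $g=b_{11}b_{12}$ and $R=R_cR_f$. Then
\begin{equation}\label{eq:scalar}
\begin{gathered}
R_cd_1d_1^*=aa^*+b_{12}b_{12}^*,\qquad R_fd_2d_2^*=aa^*+b_{21}b_{21}^*,\\
\nu=\frac{gg^*}{R},\qquad X=-\frac{zb_{11}\tilde b_{12}\tilde b_{21}}{R^{1/2}a\tilde d}.
\end{gathered}
\end{equation}

\begin{lemma}[Monodromy for scalar plants]\label{lem:mono}
Let $n\ge3$. Regard the coefficients of $a,b_{11},b_{12},b_{21},d_1,d_2$ as functions of a scalar plant in $\Theta$. Over the field that they generate, $\Psi$ is separable and has Galois group $S_N$.
\end{lemma}
\begin{proof}
We continue the roots of $\Psi$ along complex loops of $(a,b_{11},b_{12},b_{21})$ on which $d_1,d_2$ are single-valued. Every permutation so obtained belongs to the Galois group.

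\emph{Step 1: A family with a weak sensor.} Fix $a=\prod_{j=1}^n(1-\pi_jz)$ with distinct $\pi_j\in(0,\frac12)$. Take
\[
b_{11}=\prod_{l=1}^{n-1}(1-\zeta_lz),\qquad b_{12}=c\prod_{l=n}^{k-2}(1-\zeta_lz),\qquad \tilde b_{21}=\epsilon\beta .
\]
Here $\omega=(\zeta,\beta)$ ranges over $\Omega=\{\zeta\in\C^{k-2}:|\zeta_l|<2\}\times\C^n$. Let $\mathcal D$ be the connected domain of all $(\omega,\epsilon)$ with $\|\epsilon\beta\|<\epsilon_0$.

Fix $c,\epsilon_0>0$ small. By the implicit function theorem, \eqref{eq:scalar} then has holomorphic solutions on $\mathcal D$ with $d_1,d_2$ close to $a$ and $R_c,R_f$ close to $1$. At real points these are the stabilizing solutions. Each of $d_1,d_2$ has simple zeros, and the $z_j$ are holomorphic with $0<|z_j|<\frac12$. They do not depend on $\zeta_1$. At $\epsilon=0$ we have $d_2=a$ and $R_f=1$.

For $p=1$ we have $C\Lambda_fW\Lambda_f=(C\diag(\rho_jf(z_j)))^2$. So each determinant in \eqref{eq:Psi} splits into one for $f$ and one for $-f$. Rescale $f$ by $R^{1/2}$ and put $\mu_\lambda=\lambda Rdd^*+gg^*$. For $\epsilon\ne0$, the roots of $\Psi$ are then the numbers $\lambda=\epsilon\sigma$, where $(\sigma,f)$ solves
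\begin{equation}\label{eq:system}
ff^*=\mu_{\epsilon\sigma},\qquad \det\big(\sigma I-M(f)\big)=0,
\end{equation}
with
\[
M(f)=\diag\big(\alpha_j\beta(z_j)f(z_j)\big)C,\qquad
\alpha_j=-\frac{z_jb_{11}(z_j)\tilde b_{12}(z_j)}{R\,a(z_j)d(z_j)\tilde d'(z_j)}.
\]
Where the $z_j$ are distinct, the solutions $(\sigma,f)$ are finite in number. By \eqref{eq:bound} they are locally bounded, also near $\epsilon=0$. The system is algebraic, so its solutions form an unramified covering of $\mathcal D\setminus\Delta$ for a proper analytic subset $\Delta$. We will show that this covering has $N$ sheets and monodromy group $S_N$. We use repeatedly that removing a proper analytic subset leaves a complex domain connected, and that loops can be perturbed off such a subset.

\emph{Step 2: The limit $\epsilon=0$.} At $\epsilon=0$, the polynomial $f$ is a factor of $gg^*$, and $\sigma$ is a root of $\chi_f=\det(\sigma I-M(f))$. The $z_j$ and $\alpha_j$ no longer depend on $\beta$.

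Call $\zeta$ \emph{admissible} if $gg^*(z_j)\ne0$ for all $j$. This holds whenever no $\zeta_l$ lies in $0<|z|<\frac12$. For admissible $\zeta$ the $z_j$ are distinct, because a common zero of $d_1^*$ and $a^*$ would be a zero of $b_{12}b_{12}^*$. Also $\alpha_jf(z_j)\ne0$. By Lemma~\ref{lem:cauchy}, each $\chi_f$ is irreducible in $(\sigma,\beta)$.

Distinct factors give distinct polynomials $\chi_f$. Indeed, if $\chi_f=\chi_{\hat f}$, then $f(z_j)=\hat f(z_j)$ for all $j$ by Lemma~\ref{lem:cauchy}. So $\hat f=f-\kappa\tilde d$ for a constant $\kappa$. If $\kappa\ne0$, then $\hat f\hat f^*=ff^*$ gives
\[
\tilde df^*+f\tilde d^*=\kappa\tilde d\tilde d^* .
\]
At $z_j$ this says $f(z_j)\tilde d(1/z_j)=0$, which is false.

Hence, for each admissible $\zeta$ and all $\beta$ outside a proper algebraic set, the roots of the distinct $\chi_f$ are simple, nonzero and pairwise different. Call such a point $\omega$ \emph{separated}.

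\emph{Step 3: Clusters and types.} Let $\omega^0$ be separated. Each limiting root $\sigma^0$ belongs to a unique factor $f^0$ of $gg^*$. Surround these roots by small disjoint closed discs that avoid $0$. Near $(\omega^0,0)$, every solution has $\sigma$ in one of the discs. We call the solutions in one disc a \emph{cluster}.

Suppose that $\mu_{\epsilon\sigma}$ has $2k$ distinct zeros for all $\sigma$ in the disc around $\sigma^0$. Its factors then form $2^{k+1}$ holomorphic branches on the disc, each uniformly close to a factor of $gg^*$ at $\omega^0$. Apply Rouch\'e's theorem to $\det(\sigma I-M(f))$ on each branch. This gives:
\begin{equation}\label{eq:rouche}
\text{the cluster has exactly one solution on each branch close to $f^0$, and no others.}
\end{equation}

Let $\Omega^\circ$ consist of the separated points at which the $\zeta_l$ are nonzero and the numbers $\zeta_l^{\pm1}$ are all distinct. It is the complement of a proper analytic subset of $\Omega$. At such a point, the factors of $gg^*$ are
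\begin{equation}\label{eq:types}
f=\pm\,c\,z^i\prod_{l\notin J}(1-\zeta_lz)\prod_{l\in J}(z-\zeta_l),
\qquad J\subset\{1,\dots,k-2\},\quad i\in\{0,1,2\}.
\end{equation}
The zeros of $\mu_\lambda$ solve
\begin{equation}\label{eq:psi}
\lambda=\psi(z):=-\frac{gg^*}{Rdd^*}=-\frac{c^2z^2\prod_l(1-\zeta_lz)(z-\zeta_l)}{R\,d\,\tilde d}.
\end{equation}
For small $\lambda\neq0$ they are distinct, and two of them lie near $0$. So $\binom2i$ branches are close to the factor \eqref{eq:types}, namely those that vanish at $i$ of these two zeros. By \eqref{eq:rouche}, each root of $\chi_f$ gives $\binom2i$ solutions. The total is $k\cdot2\cdot2^{k-2}\cdot4=N$.

On a thin connected neighborhood $\mathcal D^\circ$ of $\Omega^\circ\times\{0\}$, each solution thus has a \emph{type} $(\pm,J,i)$. Continuation within $\mathcal D^\circ\setminus\Delta$ preserves types.

\emph{Step 4: Transpositions.} Call two solutions over a point \emph{linked} if they are equal or if their transposition lies in the monodromy group. This is an equivalence relation, and continuation along paths preserves it.

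Fix $l$ and $\zeta^0\in\{1,-1,0\}$. By Step 2 there is a separated point $\omega^0$ with $\zeta_l=\zeta^0$ whose other $\zeta$'s are distinct numbers in $(\frac12,1)$. Vary $\zeta_l=\zeta^0+\eta$. By a \emph{unit} we mean a holomorphic function that is nonzero at the origin of its variables. For small $\lambda,\eta,\epsilon$, with $\eta\ne0$, we read the branching of the factors from \eqref{eq:psi}.
\begin{itemize}
\item If $\zeta^0=\pm1$, then $\psi=z^2\cdot\text{unit}$ near $0$. Near $\zeta^0$, the map $\psi$ is two-to-one. Since $\psi(z)=\psi(1/z)$, its critical point there is $\zeta^0$. The critical value is $\lambda_c(\eta,\epsilon)=\eta^2\cdot\text{unit}$. A loop around $\lambda_c$ exchanges the two zeros near $\zeta^0$.
\item If $\zeta^0=0$, then $\psi=z^2(z-\eta)\cdot\text{unit}$ near $0$. Its critical points are $0$ and $\frac23\eta+O(\eta^2)$, with values $0$ and $\lambda_c(\eta,\epsilon)=\eta^3\cdot\text{unit}$. The three small zeros are permuted transitively, and a loop around $\lambda_c$ exchanges two of them. Their monodromy group is therefore $S_3$.
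\end{itemize}
In both cases $\mu_\lambda$ has $2k$ distinct zeros unless $\lambda/\lambda_c\in\{0,1\}$. For fixed $\eta$, the factors form a covering of a product: a disc in $\epsilon$, times a large disc in $\lambda/\lambda_c$ with $0$ and $1$ removed. Their monodromy depends only on the loop traced by $\lambda/\lambda_c$.

Now set $\epsilon=e\,\lambda_c(\eta,0)$. Let $e$ run along a fixed loop that avoids $0$ and all the points $1/\sigma^0$. Choose the discs of Step 3 so small that $e\sigma\ne1$ on all of them throughout the loop. Then take $\eta\ne0$ small. We have $\lambda/\lambda_c=e\sigma(1+o(1))$ uniformly, so \eqref{eq:rouche} applies along the whole loop. Consequently, the cluster at $\sigma^0$ is permuted exactly as the loop $e\sigma^0$ in $\C\setminus\{0,1\}$ permutes the branches close to $f^0$.

Choose a loop that follows a path toward one point $1/\sigma^0$, circles it closely, and returns along the same path. For every other cluster the corresponding loop is null-homotopic in $\C\setminus\{0,1\}$, so that cluster is fixed pointwise. For the chosen cluster, varying the path gives every conjugate of the loop around $1$.

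If $\zeta^0=\pm1$ and $f^0$ vanishes to order $0$ or $2$ at the origin, the cluster has two members, and they are exchanged. If $\zeta^0=0$ and $f^0$ vanishes to order $1$ or $2$, the cluster has three members, indexed by the small zero that $f$ takes or omits. We obtain all three transpositions. In these cases the members of the cluster are linked.

To identify their types, continue the cluster, near $(\omega^0,0)$, into $\mathcal D^\circ$. The pair $(1-\zeta_lz,\ z-\zeta_l)$ equals $(1+z,1+z)$ at $\zeta_l=-1$, equals $(1-z,-(1-z))$ at $\zeta_l=1$, and equals $(1,z)$ at $\zeta_l=0$. Comparing with \eqref{eq:types}, we obtain the following throughout $\mathcal D^\circ\setminus\Delta$.
\begin{enumerate}
\item[(i)] Let $i\in\{0,2\}$. Each solution of type $(\pm,J,i)$ is linked to one of type $(+,J\triangle\{l\},i)$ and to one of type $(-,J\triangle\{l\},i)$.
\item[(ii)] Let $l\notin J$ and $i\in\{0,1\}$. Each solution of either of the types $(\pm,J\cup\{l\},i)$ and $(\pm,J,i+1)$ is linked to a solution of the other type.
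\end{enumerate}

\emph{Step 5: Solutions of one type.} Let $f$ and $\hat f$ be the factors of types $(+,\emptyset,0)$ and $(+,\{1\},0)$. At $\epsilon=0$, take $\zeta_2,\dots,\zeta_{k-2}$ in $(\frac12,1)$ and $\zeta_1=z_1$. The $z_j$ are still distinct, and $\alpha_jf(z_j)\ne0$ for all $j$. However, $\hat f(z_j)$ vanishes precisely for $j=1$. By Lemma~\ref{lem:cauchy}, $\chi_f$ is irreducible, while $\chi_{\hat f}$ is $\sigma$ times an irreducible polynomial of degree $k-1$. Their product is therefore separable in $\sigma$.

It follows that finitely many loops in $\beta$, avoiding the discriminant of this product, act transitively on the roots of $\chi_f$ and fix the root $0$ of $\chi_{\hat f}$. Perturb these loops, with their common base point, first into $\Omega^\circ$ and then into $\mathcal D^\circ\setminus\Delta$. They now act transitively on the solutions of type $(+,\emptyset,0)$ and fix a solution of type $(+,\{1\},0)$. By (i), the fixed solution is linked to one solution of type $(+,\emptyset,0)$, and hence to all of them. So all solutions of type $(+,\emptyset,0)$ are linked.

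\emph{Step 6: Conclusion.} By (i) and Step 5, all solutions with $i=0$ are linked. By (i), any solution with $i=2$ is linked to one of type $(+,\emptyset,2)$. By (ii), that one is linked to a solution of type $(+,\{1\},1)$, and then to one of type $(+,\{1,2\},0)$. By (ii) with $l=1$, any solution with $i=1$ is linked to one with $i=0$ or $i=2$. Thus all solutions are linked, and the monodromy group is $S_N$.

If two solutions had identically equal $\sigma$, then by this symmetry all would. But solutions of different types have different $\sigma$. So $\Psi$ has $N$ distinct roots, and they are permuted by $S_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:regret}]
Let $\mathbb K$ be the field generated over $\Q$ by the functions $\theta,P_c,P_f$ on the connected set $\Theta$. Let $\mathbb K'$ be the corresponding field for scalar plants.

For a generic scalar plant, a unique similarity puts $(F,G_1)$ in controller canonical form. In that form, $F,L,H$ list the coefficients of $a,b_{11},b_{21}$, and $G_2$ is determined linearly by $b_{12}$. Pole placement recovers $K_c,K_f$ rationally from $d_1,d_2$, and Lyapunov equations then recover $P_c,P_f$. So $\mathbb K'$ is obtained from the field of Lemma~\ref{lem:mono} by adjoining the algebraically independent entries of the similarity. The group of $\Psi$ over $\mathbb K'$ is therefore $S_N$.

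View scalar plants as plants of the given dimensions whose extra rows and columns are zero. Regular plants exist among them, by Step 2 above. Hence generic plants are regular. The Jacobian of each Riccati equation at its stabilizing solution is an invertible Lyapunov operator. So $P_c,P_f$ expand as power series in the extra entries, with coefficients in $\mathbb K'$. This embeds $\mathbb K$ in the fraction field of that power series ring. By Lemma~\ref{lem:poly}, $\Psi$ has coefficients in the ring, and it reduces to the separable scalar polynomial. By Hensel's lemma, its group over the fraction field is $S_N$. Its group over the subfield $\mathbb K$ is then $S_N$ as well.

Every nonzero element of the domain $\Q[\theta,P_c,P_f]$ is algebraic over $\Q[\theta]$, and so divides a nonzero element of $\Q[\theta]$. Evaluation at a generic plant is therefore injective. It identifies $\mathbb K$ with the field in the theorem. This proves the first assertion. Assertion 1) follows from Lemma~\ref{lem:galois}(b) and the fact that $P_c,P_f$ are $2n$-explicit.

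For 2), put $\lambda=\RO$, which is nonzero because $\Psi$ is irreducible. For an optimal controller, $\varphi=(f/d)E$ has $\|\varphi\|_\infty\le\lambda$, where $f$ is the minimum-phase factor. Its Hankel operator has finite rank and norm $\lambda$. A maximizing vector $\xi\in\mathcal H_2$ satisfies
\[
\lambda\|\xi\|_2\le\|\varphi\xi\|_2\le\lambda\|\xi\|_2,
\]
and $\xi\ne0$ almost everywhere. So equality holds in \eqref{eq:disc} on the whole circle. At $z=1$, this is a monic quadratic equation for $\lambda$. Its coefficients are rational in the entries of the plant and the controller, since
\[
EE^*=T(Q-Q_2)U(Q-Q_2)^*,\qquad AA^*=T^{-1}P_{12}^*P_{11}V^{-1}P_{11}^*P_{12}.
\]
An $(N-1)$-explicit controller would thus make $\RO$ $(N-1)$-explicit, contradicting 1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pred}]
\emph{Step 1: The optimality equation.} This step is classical one-point interpolation. Let $\lambda>1$ and $\tau=1-1/\lambda$. Let $f$ be a real minimum-phase polynomial with $ff^*=aa^*+\tau bb^*$. Put $\varphi=f/a$, so that $|\varphi|^2=1+\tau|P|^2$ on the circle. The identity
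\[
|\lambda-K|^2/\lambda-|1-K|^2=\tau(\lambda-|K|^2)
\]
shows that $K$ attains level $\lambda$ in \eqref{eq:pred} if and only if $\sqrt\lambda\,|\varphi(1-K)|\le|\lambda-K|$ on the circle.

If $K$ attains the level, then $|K|\le\sqrt\lambda<\lambda$ on the disc. The maximum principle for $\varphi(1-K)/(\lambda-K)$ gives $\varphi(0)^2\le\lambda$. Conversely, suppose that $\varphi(0)^2\le\lambda$, and put $Z=\varphi(0)/(\lambda\varphi)$. Then $\|Z\|_\infty\le\lambda^{-1/2}<1$. So $K=(1-\lambda Z)/(1-Z)$ is stable, with $K(0)=0$ and $(1-K)/(\lambda-K)=Z$, and it attains the level.

Thus $\lambda$ is feasible exactly when
\[
\frac1{2\pi}\int_0^{2\pi}\log\big(1+\tau|P(e^{\mathrm i t})|^2\big)\,dt+\log(1-\tau)\le0 .
\]
The left side is strictly concave in $\tau$. It vanishes at $0$ with slope $\|P\|_2^2-1>0$, and tends to $-\infty$ at $1$. Hence $\PR>1$, and its parameter $\tau\ne0$ satisfies
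\begin{equation}\label{eq:szego}
ff^*=aa^*+\tau bb^*,\qquad(1-\tau)f(0)^2=1 .
\end{equation}

\emph{Step 2: A hypersurface.} Consider the affine space of pairs $(\mu,\sigma)$, where $\sigma\in\C$ and $\mu=\mu^*$ is a Laurent polynomial of degree $n$ with extreme coefficients $1$. Let $\Sigma$ be the image of the irreducible variety
\[
\{f=f_0+\dots+f_nz^n:\ f_0f_n=1\}
\]
under $f\mapsto(ff^*,f_0^{-2})$. It is the zero set of
\[
\Xi(\mu,\sigma)=\prod_{\pm f:\ ff^*=\mu}(\sigma f_0^2-1),
\]
which is a polynomial by the argument following \eqref{eq:bound}.

Up to a fixed sign, $f_0^2=f_0/f_n$ is the product of the zeros of $f$. These $2^n$ values are distinct for general $\mu$. Also $\Xi(\mu,0)=1$, so no factor of $\Xi$ depends on $\mu$ alone. Therefore $\Xi$ is reduced, $\Sigma$ is an irreducible hypersurface, and $\pm f\mapsto(ff^*,f_0^{-2})$ is birational onto $\Sigma$.

Let a parameter $\tau\to\infty$ along a general line. One reciprocal pair of zeros of $\mu$ has orders $\tau^{\pm1}$, and the other zeros have finite nonzero limits. Also $\sigma$ has order $\tau$. So half of the terms in $\Xi$ grow like $\tau^2$. The others have finite limits, which are nonzero for a general slope of $\sigma$. Hence $\deg\Sigma=2^n$.

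\emph{Step 3: Uniform position.} By \eqref{eq:szego}, applied to $f/\sqrt{a_n}$, the optimal $\tau$ gives an intersection of $\Sigma$ with the line
\[
\ell(\tau)=\Big(\frac{aa^*+\tau bb^*}{a_n},\ a_n(1-\tau)\Big).
\]
The point $\ell(0)$ also lies on $\Sigma$, as the image of $\pm a/\sqrt{a_n}$. Every pair $\pm f$ arises in this way from exactly one $a$, namely $a=f/f_0$. The direction of the line is $(-bb^*/a_n^2,\,1)$. So the coefficients of $a$ and $bb^*$ are birational coordinates on the variety of lines with a marked point on $\Sigma$.

By uniform position, the other $2^n-1$ intersection points have as Galois group the point stabilizer $S_{2^n-1}$, over the complex function field of this variety. They are the roots of $\Xi(\ell(\tau))/\tau$, whose coefficients lie in $\Q(a,bb^*)$. So $\PR=1/(1-\tau)$ has degree $2^n-1$ and group $S_{2^n-1}$ over $\Q(a,bb^*)$.

The coefficients of $b$ are obtained from the $2n-2$ zeros of $bb^*$ and a square root. Since $2n-2<2^n-1$, Lemma~\ref{lem:galois}(b) shows that the group over $\Q(a,b)$ still contains $A_{2^n-1}$. The same lemma gives the last assertion.
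\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
\emph{Step 1: Finitely many polynomials.} All three values are nonnegative. For $\lambda>0$, spectral factorization of $\lambda I+\Pi$ turns the inequality $\cT_Q^*\cT_Q\prec\lambda I+\Pi$ into a strict $\mathcal H_\infty$ problem for a plant of order $O(n)$. If such a problem is solvable, it is solvable by a controller of the order of its plant \cite{GA}. So the infimum in \eqref{eq:value} can be restricted to controllers of bounded order.

By the Tarski--Seidenberg theorem, $\lambda_\star$ is a semialgebraic function defined over $\Q$. It is therefore continuous at generic plants. Moreover, its graph lies in the union of the zero sets of finitely many nonproportional irreducible polynomials $\Xi_i\in\Q[\theta,\lambda]$. At a generic plant, exactly one $\Xi_i$ vanishes at $(\theta,\lambda_\star(\theta))$. By continuity, that polynomial vanishes on the graph over a whole neighborhood.

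Suppose that $\lambda_\star$ is not $(N_\star-1)$-explicit at one generic plant. By Lemma~\ref{lem:galois}(a), the same is true at every generic plant of this neighborhood. By Hilbert's theorem and Lemma~\ref{lem:galois}(a), it is also true at a dense set of rational plants in it. For $\RO$ with $m=1$, Theorem~\ref{th:regret} applies at every generic plant, which gives $\mathcal O=\Theta$. In the other cases it remains to find one generic plant.

\emph{Step 2: A limiting family.} We choose stable scalar plants $\theta_0(t)$, rational in $t>0$, whose values converge to a number $\lambda_0$ as $t\downarrow0$.

For $\RO$, take a constant, generic, stable scalar plant.

For $\lambda_\infty$ and $\CL$, take $P$ as in Theorem~\ref{th:pred}, with a minimal realization $(F,G_1,L)$ over $\Q(a,b)$. Set $H=L$. By observability, we can choose $G_2$ so that $P_{12}=z/(ta)$. As $Q$ ranges over stable functions, $K=-P_{12}Q$ ranges over stable functions with $K(0)=0$. The first row of $\cT_Q$ is $(P(1-K),\,-K)$. For fixed $K$ the second row is $O(t)$. Hence $\lambda_\infty\to\PR$. The clairvoyant cost $\Pi$ is $O(t^2)$, so $\CL\to\PR$ as well.

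In each case, Theorems~\ref{th:regret} and~\ref{th:pred} show that $\lambda_0$ is not $(N_\star-1)$-explicit over the field $\mathbb E_0$ generated by the parameters of the family.

Pad $\theta_0(t)$ with zero rows and columns to the required dimensions. This leaves the three values unchanged. Indeed, a scalar controller can be padded with zeros. Conversely, setting the extra noises to zero and dropping the cost of the extra inputs cannot increase the objective.

\emph{Step 3: A generic perturbation.} Let the entries of $\theta'$ be algebraically independent over $\mathbb E_0$. Put $\mathbb E=\mathbb E_0(\theta')$ and $\theta(t)=\theta_0(t)+t^j\theta'$. A purely transcendental extension does not change Galois groups, so $\lambda_0$ is not $(N_\star-1)$-explicit over $\mathbb E$.

For stable plants, $Q$ ranges over all stable matrices. Since $Q$ is a block of $\cT_Q$, comparison with $Q=0$ lets us restrict to $\|Q\|_\infty^2\le\|P_{11}\|_\infty^2+\|\Pi\|_\infty$. This bound stays finite as $t\downarrow0$. Also $F$ stays near a fixed stable matrix, and all $P_{ij}$ are $O(1/t)$. So the objective is Lipschitz in the plant near $\theta_0(t)$, with a constant polynomial in $1/t$. For a large integer $j$, it follows that $\lambda_\star(\theta(t))\to\lambda_0$.

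By semialgebraicity, one polynomial $\Xi_i$ vanishes at $(\theta(t),\lambda_\star(\theta(t)))$ for all small $t>0$. The entries of $\theta(t)$ are algebraically independent over $\Q$, both as elements of $\mathbb E(t)$ and at each rational $t>0$. Suppose that $\lambda_\star$ were $(N_\star-1)$-explicit at $\theta(t_0)$ for a small rational $t_0>0$. Then the roots of $\Xi_i$ would be $(N_\star-1)$-explicit over the rational function field. So the germ $\lambda_\star(\theta(t))$ would be $(N_\star-1)$-explicit over $\mathbb E(t)$. By Lemma~\ref{lem:galois}(c), $\lambda_0$ would be $(N_\star-1)$-explicit over $\mathbb E$, a contradiction. Hence $\theta(t_0)$ is the required generic plant.
\end{proof}

\end{document}
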